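\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\hist}{\mathcal{H}}
\newcommand{\regret}{\mathrm{BayesRegret}(T;\pi^{\mathrm{TS}})}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{A Resampling Analysis for\\ Thompson Sampling with Many Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rate-distortion theorem of Dong and Van Roy \cite{dvr} bounds the regret of Thompson sampling through a coarse statistic of the unknown parameter. Its proof builds an auxiliary sampling scheme from a two-point lemma and then compares that scheme with Thompson sampling. We prove the full theorem without the lemma or the auxiliary scheme: it suffices to resample the parameter from its posterior given the statistic. We also give a short proof of their linear bandit bound, with a better constant and no covering argument. One further step removes the logarithm and yields the bound $\frac54 d\sqrt{T}$.
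\end{abstract}

\section{Introduction}

Thompson sampling \cite{thompson} plays each action with the posterior probability that it is optimal. Russo and Van Roy \cite{rvr} bounded its Bayesian regret in terms of an \emph{information ratio} and the entropy of the optimal action. To handle many actions, Dong and Van Roy \cite{dvr} partitioned the parameter space into cells of distortion at most $\epsilon$. Their main theorem bounds the regret over $T$ periods by $\sqrt{\overline\Gamma\, I(\theta^*;\psi)\,T}+\epsilon T$, where $\psi$ is the cell of the true parameter $\theta^*$. Here $\overline\Gamma$ is the information ratio of a ``compressed'' sampling scheme, which imitates a benchmark that depends on $\theta^*$ only through $\psi$.

Most of the work lies in constructing this benchmark. In each cell and each period, they select two parameters and a mixing weight so that the mixture earns no more reward, and reveals no more information, than Thompson sampling does in that cell. This takes a two-point lemma, proved by induction and case analysis, and then two comparisons between the compressed and original schemes. Gouverneur et al.\ \cite{infinite} prove the lemma directly on general spaces and keep the construction. The lemma could also be obtained from a Carath\'eodory-type theorem, but the selection and both comparisons would remain.

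In this paper, we remove the lemma, the selection and the comparisons. Our benchmark is the posterior sample of an agent who has been told $\psi$. Averaged over $\psi$, it is an ordinary posterior sample, so the scheme that imitates it is Thompson sampling itself. What remains is the usual summation over periods, which we retain from \cite{rvr,dvr} and write out in full.

Conditional resampling is a standard device, and several earlier ideas are close to ours. Probability matching to a randomized target underlies satisficing Thompson sampling \cite{satisficing}. The chaining argument of \cite{chained} uses a posterior sample at its coarsest level, which has one cell, and the two-point lemma at finer levels. The surrogate environments of \cite{hao,moradipari} keep the Thompson sampling policy but change the environment in which it is evaluated. The bounds of \cite{bit,imagination} absorb $\epsilon$ into a different information ratio, and so do not produce the benchmark that the theorem of \cite{dvr} concerns.

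For the $d$-dimensional linear bandit, we take $\psi$ to be a Gaussian perturbation of $\theta^*$, a kind of target used for Gaussian priors in \cite{imagination}. This gives the $O(d\sqrt{T\log T})$ bound of \cite{dvr} without a covering argument, and without the general elliptical potential lemma of \cite{hamidi}. Restarting the argument in each period gives $\frac54 d\sqrt T$, which answers a question raised in \cite{chained}. A recent preprint \cite{recent} obtains $O(d\sqrt T)$ regret for variants of posterior sampling. We have not compared its arguments with ours, and we claim no priority for that rate. We do not revisit the generalized linear and logistic applications of \cite{dvr}.

\section{Problem Formulation}

We work in the model of \cite{dvr}. The action set $\mathcal A$ and the parameter set $\Theta$ are finite, and $\theta^*\in\Theta$ is drawn from a known prior. Playing $a$ produces an outcome $Y_a=g(a,\theta^*,W)$, where $g$ is known and the noise $W$ is drawn independently in each period. The reward $R(Y_a)$ lies in a fixed interval of length one. Write
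\[
\mu(a,\theta)=\E[R(Y_a)\mid\theta^*=\theta],
\]
fix a maximizer $\alpha(\theta)$ of $\mu(\cdot,\theta)$, and set $A^*=\alpha(\theta^*)$ and $R^*=\mu(A^*,\theta^*)$. A policy $\pi$ that plays $A_1,A_2,\ldots$ incurs
\[
\mathrm{BayesRegret}(T;\pi)=\sum_{t=1}^T\E\big[R^*-R(Y_{A_t})\big].
\]
Logarithms are natural. We use the chain rule and the data-processing inequality for mutual information freely \cite{cover}.

\section{Thompson Sampling and Its Information Ratio}

In period $t$, Thompson sampling $\pi^{\rm TS}$ draws $\theta_t$ from the posterior and plays $A_t=\alpha(\theta_t)$. Let $O_t=(\theta_t,Y_{A_t})$ be the resulting observation and $\hist_t=(O_1,\ldots,O_t)$ the history. A subscript $t-1$ on $\Prob$, $\E$ or $I$ means that the quantity is computed under the conditional law given $\hist_{t-1}$. Thus, under $\Prob_{t-1}$, the sample $\theta_t$ is an independent copy of $\theta^*$.

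For $\Theta$-valued random variables $\theta$ and $\theta'$, the information ratio used in \cite{dvr} is
\[
\Gamma_t(\theta;\theta')=
\frac{\big(\E[R(Y_{\alpha(\theta)})-R(Y_{\alpha(\theta')})]\big)^2}
{I\big(\theta;(\theta',Y_{\alpha(\theta')})\,\big|\,\hist_{t-1}\big)}.
\]
We set $0/0=0$ and regard a bound with an infinite ratio as vacuous.

\section{A Rate-Distortion Analysis by Resampling}

Let $\Theta_1,\ldots,\Theta_K$ be a partition of $\Theta$ such that
\begin{equation}\label{eq:cells}
\delta(\theta,\theta'):=\mu(\alpha(\theta'),\theta')-\mu(\alpha(\theta),\theta')\le\epsilon
\quad\text{whenever $\theta,\theta'$ lie in the same cell,}
\end{equation}
and let $\psi$ be the index of the cell that contains $\theta^*$.

The theorem concerns a pair of $\Theta$-valued random variables: a benchmark $\tilde\theta^*_t$ and a copy $\tilde\theta_t$ of it. Under $\Prob_{t-1}$, the copy has the law of $\tilde\theta^*_t$ and is independent of $(\theta^*,\tilde\theta^*_t)$. Write $\tilde O_t=(\tilde\theta_t,Y_{\alpha(\tilde\theta_t)})$. We call such a pair \emph{admissible} if, almost surely,
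\begin{enumerate}[label=(\roman*)]
\item under $\Prob_{t-1}$, the variables $\tilde\theta^*_t$ and $\theta^*$ are independent given $\psi$;
\item $\E_{t-1}\big[R^*-R(Y_{\alpha(\theta_t)})\big]-\E_{t-1}\big[R(Y_{\alpha(\tilde\theta^*_t)})-R(Y_{\alpha(\tilde\theta_t)})\big]\le\epsilon$;
\item $I_{t-1}(\psi;\tilde O_t)\le I_{t-1}(\psi;O_t)$.
\end{enumerate}
These are the conditions of \cite[Proposition 2]{dvr}, with the conditioning on the history made explicit. The next result replaces Appendix A of that paper.

\begin{proposition}\label{prop:resample}
Draw $\tilde\theta^*_t$ from $\Prob_{t-1}(\theta^*\in\cdot\mid\psi)$ using fresh randomness, and set $\tilde\theta_t=\theta_t$. This pair is admissible.
\end{proposition}

\noindent{\bf Proof.}
Work under $\Prob_{t-1}$. Since $\tilde\theta^*_t$ is generated from $\psi$ and fresh randomness, (i) holds and $\theta_t$ is independent of $(\theta^*,\tilde\theta^*_t)$. By the tower property,
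\[
\Prob_{t-1}(\tilde\theta^*_t=\theta)
=\E_{t-1}\big[\Prob_{t-1}(\theta^*=\theta\mid\psi)\big]
=\Prob_{t-1}(\theta^*=\theta)
=\Prob_{t-1}(\theta_t=\theta),
\]
so $\theta_t$ is indeed a copy of $\tilde\theta^*_t$. Condition (iii) is an identity. In (ii) the terms involving $\theta_t$ cancel, leaving $\E_{t-1}[\delta(\tilde\theta^*_t,\theta^*)]$. This is at most $\epsilon$, because $\tilde\theta^*_t$ and $\theta^*$ both lie in $\Theta_\psi$.\qed

\medskip
We now obtain \cite[Theorem 1]{dvr}. As in that paper, the bound holds for every admissible choice, including the two-point one.

\begin{theorem}\label{thm:main}
For any partition satisfying \eqref{eq:cells}, admissible pairs $(\tilde\theta^*_t,\tilde\theta_t)$ exist in every period. For any choice of them,
\[
\regret\le\sqrt{\overline\Gamma\cdot I(\theta^*;\psi)\cdot T}+\epsilon T,
\qquad\text{where }\ \overline\Gamma=\max_{1\le t\le T}\Gamma_t(\tilde\theta^*_t;\tilde\theta_t).
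\]
\end{theorem}

\noindent{\bf Proof.}
Existence is Proposition \ref{prop:resample}. For any admissible pairs,
\begin{align*}
\regret-\epsilon T
&\overset{(a)}{\le}\sum_{t=1}^T\sqrt{\overline\Gamma\cdot I(\tilde\theta^*_t;\tilde O_t\mid\hist_{t-1})}\\
&\overset{(b)}{\le}\sum_{t=1}^T\sqrt{\overline\Gamma\cdot I(\psi;O_t\mid\hist_{t-1})}\\
&\overset{(c)}{\le}\sqrt{\overline\Gamma\cdot T\cdot I(\psi;\hist_T)}
\ \overset{(d)}{\le}\ \sqrt{\overline\Gamma\cdot T\cdot I(\psi;\theta^*)}.
\end{align*}
Step $(a)$ uses (ii) and the definition of $\overline\Gamma$. For $(b)$, condition on $(\hist_{t-1},\psi)$. By (i) and the independence of the copy, $\tilde\theta^*_t$ is then independent of $(\theta^*,\tilde\theta_t,W)$, and hence of $\tilde O_t$. Data processing and (iii) give $I_{t-1}(\tilde\theta^*_t;\tilde O_t)\le I_{t-1}(\psi;\tilde O_t)\le I_{t-1}(\psi;O_t)$. Step $(c)$ is Cauchy--Schwarz followed by the chain rule. Step $(d)$ is data processing, since $\psi$ and $\hist_T$ are independent given $\theta^*$.\qed

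\medskip
\noindent{\bf Remark.}
The construction needs only a conditional distribution, so it applies unchanged on standard Borel spaces when $\alpha$ is measurable. It also allows $\psi$ to be any function of $\theta^*$ and independent noise, with $\epsilon T$ replaced by $\sum_{t}\E[\delta(\tilde\theta^*_t,\theta^*)]$. Unlike the two-point benchmark, ours may take more than $2K$ values given the history. No statement in \cite{dvr} involves that number.

\section{Specializing to Linear Bandits}

Now let $\mathcal A,\Theta\subset\mathbb R^d$. The outcome is the reward itself, it lies in $[-\frac12,\frac12]$, and $\mu(a,\theta)=\frac12a^\top\theta$. We again compare the agent with one who has been told a statistic $\psi$. Here the comparison can be made directly, through the variance
\[
v_t=\E\Big[\big(A_t^\top(\theta^*-\E_{t-1}[\theta^*])\big)^2\Big].
\]
Throughout, $Z\sim N(0,\mathrm{Id}_d)$ is independent of $\theta^*$, the algorithm's randomness and the noise. The proofs for this section are in the appendices.

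\subsection{A Bound without Coverings}

The variance controls the regret. This known step goes back to \cite{rvr}, and we reproduce the proof of \cite{kalkanli,hamidi}.

\begin{proposition}\label{prop:regret}
In every period, $\E[R^*-Y_{A_t}]\le\frac12\sqrt{d\,v_t}$.
\end{proposition}

In turn, the variance splits into the error of the informed agent and the information gained about $\psi$.

\begin{proposition}\label{prop:variance}
Let $\psi$ be a function of $(\theta^*,\hist_{t-1},Z)$, and let $\hat X_t$ be a real function of $(\hist_{t-1},\theta_t,\psi)$. Then
\[
v_t\le\E\big[(A_t^\top\theta^*-\hat X_t)^2\big]+2I(\psi;O_t\mid\hist_{t-1}).
\]
\end{proposition}

The choice $\psi=\theta^*+\sqrt{d/T}\,Z$ recovers \cite[Theorem 2]{dvr} with a factor of $\sqrt2$ to spare.

\begin{theorem}\label{thm:linear}
If $\mathcal A$ and $\Theta$ lie in the closed Euclidean unit ball, then
\[
\regret\le\frac d2\sqrt{T\left(1+\log\Big(1+\frac{T}{d^2}\Big)\right)}
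\le\frac{d}{\sqrt2}\sqrt{T\log\Big(3+\frac{3\sqrt{2T}}{d}\Big)}.
\]
\end{theorem}

\subsection{Removing the Logarithm}

The last result is not needed for the preceding ones. Given the present history, every future action of Thompson sampling has the same law as $A^*$. We can therefore restart the argument in any period $t$ with a statistic fitted to that law, and bound $v_t+\cdots+v_T$ in terms of $v_t$ alone. These bounds force $v_t$ to be of order at most $d/t$ on average.

\begin{theorem}\label{thm:sharp}
In the linear bandit setting, with no restriction on the norms of actions or parameters,
\[
\regret\le\tfrac54\,d\sqrt T.
\]
\end{theorem}

This matches the order of the $\Omega(d\sqrt T)$ worst-case lower bound of \cite{dani}.

\section{Conclusion}

Thompson sampling already performs probability matching to a compressed benchmark, namely a posterior sample given the statistic. Once this is observed, the rate-distortion theorem follows from the tower property and the standard summation. In linear bandits, a Gaussian statistic replaces the covering, and fitting it to the posterior removes the logarithmic factor. It would be interesting to know which nonlinear models admit a similar restart.

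\appendix

\section{Proof of Proposition \ref{prop:regret}}

Let $V=\theta^*-\E_{t-1}[\theta^*]$ and $S=\E_{t-1}[A^*A^{*\top}]$. Under $\Prob_{t-1}$, the action $A_t$ has the law of $A^*$ and is independent of $\theta^*$. Hence
\begin{equation}\label{eq:identities}
\E_{t-1}[R^*-Y_{A_t}]=\tfrac12\E_{t-1}[A^{*\top}V]
\qquad\text{and}\qquad
v_t=\E[V^\top SV].
\end{equation}
In orthonormal coordinates that diagonalize $S$, two applications of Cauchy--Schwarz give
\[
\big(\E_{t-1}[A^{*\top}V]\big)^2
\le d\sum_{i=1}^d\big(\E_{t-1}[A^*_iV_i]\big)^2
\le d\sum_{i=1}^dS_{ii}\,\E_{t-1}[V_i^2]
=d\,\E_{t-1}[V^\top SV].
\]
Take expectations and apply Jensen's inequality.\qed

\section{Proof of Proposition \ref{prop:variance}}

By Pinsker's inequality \cite{cover}, the means of two laws $P,Q$ on an interval of length one differ by at most $\sqrt{D_{\rm KL}(P\|Q)/2}$. Put $Y=Y_{A_t}$ and $F=(\hist_{t-1},\theta_t)$. Applying the inequality to the laws of $Y$ given $(F,\psi)$ and given $F$, we get
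\[
\E\big[(\E[Y\mid F,\psi]-\E[Y\mid F])^2\big]\le\tfrac12I(\psi;Y\mid F)\le\tfrac12I(\psi;O_t\mid\hist_{t-1}).
\]
Let $X=A_t^\top\theta^*$. Then $\E[X\mid F]=A_t^\top\E_{t-1}[\theta^*]$ and $X=2\E[Y\mid F,\psi,\theta^*]$. By the orthogonality of conditional expectation,
\[
v_t=\E\big[(X-\E[X\mid F,\psi])^2\big]+4\,\E\big[(\E[Y\mid F,\psi]-\E[Y\mid F])^2\big].
\]
The first term is at most $\E[(X-\hat X_t)^2]$, since conditional expectation minimizes squared error.\qed

\section{Proof of Theorem \ref{thm:linear}}

We use the Gaussian channel bound \cite[Chapter 9]{cover}: if $U\in\mathbb R^d$ is square integrable and independent of $Z$, then
\begin{equation}\label{eq:channel}
I(U;U+Z)\le\frac d2\log\Big(1+\frac{\E\|U-\E U\|^2}{d}\Big).
\end{equation}
Take $\psi=\theta^*+\sqrt{d/T}\,Z$ and $\hat X_t=A_t^\top\psi$. Since $Z$ is independent of $A_t$, the mean squared error of $\hat X_t$ is $(d/T)\,\E\|A_t\|^2\le d/T$. Sum Proposition \ref{prop:variance} over $t$, and use the chain rule, data processing, and \eqref{eq:channel} with $U=\sqrt{T/d}\,\theta^*$:
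\[
\sum_{t=1}^Tv_t\le d+2I(\psi;\hist_T)\le d+2I(\psi;\theta^*)\le d+d\log\Big(1+\frac T{d^2}\Big).
\]
By Proposition \ref{prop:regret} and Cauchy--Schwarz, the regret is at most $\frac12\sqrt{dT\sum_tv_t}$. This gives the first inequality. The second holds because $e(1+T/d^2)\le(3+3\sqrt{2T}/d)^2$.\qed

\section{Proof of Theorem \ref{thm:sharp}}

Let $w_t=v_t/d$. Fix $t\le T$ and put $n=T-t+1$. We first show that
\begin{equation}\label{eq:restart}
\sum_{s=t}^Tw_s\le1+\log(1+nw_t).
\end{equation}
Let $S$ and $V$ be as in Appendix A for this $t$. Set $M=(nS)^{1/2}$ and $\psi=M\theta^*+Z$. For $s\ge t$, the tower property gives
\[
\E_{t-1}[A_sA_s^\top]=\E_{t-1}\big[\E_{s-1}[A^*A^{*\top}]\big]=S.
\]
In particular, $A_s$ lies in the range of $M$ almost surely. With $M^+$ the pseudoinverse, the estimate $\hat X_s=A_s^\top M^+\psi$ therefore equals $A_s^\top\theta^*+A_s^\top M^+Z$. Its mean squared error is
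\[
\E\|M^+A_s\|^2=\E\big[\operatorname{tr}\big((nS)^+S\big)\big]\le d/n.
\]
Sum Proposition \ref{prop:variance} over $s=t,\ldots,T$, and apply the chain rule, data processing and \eqref{eq:channel} under $\Prob_{t-1}$:
\[
\sum_{s=t}^Tv_s\le d+2I(\psi;M\theta^*\mid\hist_{t-1})
\le d+d\,\E\log\Big(1+\frac nd\,\E_{t-1}[V^\top SV]\Big).
\]
Jensen's inequality and \eqref{eq:identities} now give \eqref{eq:restart}.

Next let $D_t=\sum_{s=t}^T(w_s-1/s)$, with $D_{T+1}=0$. We claim that $D_t\le1$ for all $t$. Mean rewards lie in $[-\frac12,\frac12]$, so $|A_1^\top\theta^*|\le1$ and $w_1\le1$. Thus $D_1\le D_2$, and it suffices to prove $D_{t+1}\le1$ by induction on $t=1,\ldots,T$. If $w_t>1/t$, then $t\ge2$ and $D_{t+1}<D_t\le1$. If $w_t\le1/t$, subtract $w_t\ge\log(1+w_t)$ from \eqref{eq:restart}. Since $(1+nw)/(1+w)$ is nondecreasing in $w\ge0$,
\[
\sum_{s=t+1}^Tw_s\le1+\log\frac{1+nw_t}{1+w_t}\le1+\log\frac{T+1}{t+1}\le1+\sum_{s=t+1}^T\frac1s.
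\]
This proves the claim.

Finally, the inequality of arithmetic and geometric means gives
\[
\sqrt{w_t}\le\frac12\Big(\sqrt t\,w_t+\frac1{\sqrt t}\Big)=\frac1{\sqrt t}+\frac{\sqrt t}2(D_t-D_{t+1}).
\]
Summing by parts,
\[
\sum_{t=1}^T\sqrt{w_t}\le2\sqrt T+\frac12\sum_{t=1}^T\big(\sqrt t-\sqrt{t-1}\big)D_t\le\frac52\sqrt T.
\]
By Proposition \ref{prop:regret}, the regret is at most $\frac d2\sum_t\sqrt{w_t}\le\frac54d\sqrt T$.\qed

\end{document}
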